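# THIRD-ORDER OPTIMAL QUICKEST SEARCH OVER CORRELATED SEQUENCES WITH MODEL UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An infinite ordered collection of data sequences is searched, without recall, for one abnormal sequence. Normal sequences have a known distribution, abnormal ones share an unknown distribution drawn from a known prior, and the states of the sequences are correlated. For finitely many candidate distributions and a Markov kernel, the optimal average delay was known up to a factor $1+o(1)$ as the error probability vanishes. This paper determines it up to an *additive* $o(1)$. The prior may be nonparametric. Its candidates must be uniformly separated from the normal distribution, and their log-likelihood ratios must be non-arithmetic and satisfy a second-moment envelope condition. The dependence need not be Markov, provided that the conditional probability of being abnormal stays away from 0 and 1. The optimum is attained by a posterior threshold and a switching rule that does not depend on the error level. Expansions are given for finite and exponential families. The known first-order optimal switching rule is shown to lose an arbitrarily large constant for some kernels.

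***Index Terms***— Quickest search, correlated sequences, model uncertainty, higher-order optimality, renewal theory.

## 1. INTRODUCTION

Spectrum sensing, fault monitoring and production-line inspection all involve scanning many data streams until one with an unusual behavior is found. Quickest search formalizes this task as a trade-off between the number of samples and the reliability of the decision. In these applications neighboring streams are often coupled, and the unusual behavior is seldom known exactly.

Quickest search over independent sequences with known distributions was introduced in [2]. Its sample complexity is bounded in [3], and the optimality of never revisiting a sequence is established in [4]. Markov-dependent sequences with known distributions are studied in [5], where the form of the decision rules depends on the kernel. The closest work is that of Heydari, Tajer and Poor [1], in which the abnormal density is one of $M$ candidates. Their main theorem gives a threshold strategy whose delay under the $k$th candidate is

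$$\frac{|\log \mathsf P_{\mathsf e}|}{D(f_{\theta_k}\|f_0)}\,(1+o(1)),$$

and states that this is optimal to first order. The leading term is the time needed to confirm a sequence that has already been found. It does not reflect the kernel, the cost of learning the model, or the choice among reasonable switching rules.

This paper resolves these effects under conditions C1–C4 of Section 2.1, and it differs from [1] in three respects. First, the optimal average delay is found, and attained, up to an additive $o(1)$, which is usually called third-order optimality. For finite families this also sharpens the remainder under each candidate from $o(|\log\mathsf P_{\mathsf e}|)$ to $O(1)$. Secondly, the candidates may form a continuum of finite or infinite dimension, and the states need not be Markov. Thirdly, the limiting excess delay is identified for every switching rule that settles on an abnormal sequence in finite expected time.

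Results accurate to $o(1)$ are classical for a *single* sequence, where there is no switching. They cover finitely many alternatives [6], [7] and one-parameter exponential families [7], [8]; see also [9]. The threshold constant used here is Lorden's [6], and the local random-walk approximation is the basic idea of nonlinear renewal theory [10]. In other directions, composite anomaly search over a fixed set of streams is treated to first order in [11] and [12], and second-order results for sequential multiple testing appear in [13]. None of these studies considers linear search over correlated sequences.

## 2. PROBLEM FORMULATION

### 2.1. Data Model

There are infinitely many ordered sequences $\mathcal X^1,\mathcal X^2,\dots$ of real-valued samples, with states $T_i\in\{0,1\}$. (With finitely many, all could be normal and the error probability could not vanish.) A parameter $\theta$ is drawn from a prior $\mu$ on a standard Borel space $\Theta$. Given $\theta$ and the states, all samples are independent. Those of $\mathcal X^i$ have cdf $F_0$ if $T_i=0$ (normal) and $F_\theta$ if $T_i=1$ (abnormal).

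The $F_\theta$ are distinct and have jointly measurable densities $f_\theta$ with the same support as $f_0$. Write $\ell_\theta=\log(f_\theta/f_0)$ and $D_\theta=D(f_\theta\|f_0)$. The following conditions are assumed throughout.

- **C1.** The states have a known law and are independent of $\theta$. For some $q>0$, $q\le\mathbb P(T_i=1\mid T_1,\dots,T_{i-1})\le1-q$ for all $i$.
- **C2.** $\delta\triangleq\inf_\theta\sup_y|F_\theta(y)-F_0(y)|>0$.
- **C3.** There is a function $H\ge\sup_\theta|\ell_\theta|$ such that $\int_0^\infty xQ(x)\,dx<\infty$, where $Q(x)$ is the supremum of $\mathbb P(H(Y)>x)$ over $Y\sim F_0$ and all $Y\sim F_\theta$.
- **C4.** For $\mu$-almost every $\theta$, $\ell_\theta(Y)$ is non-arithmetic when $Y\sim F_\theta$.

In [1], $\Theta=\{\theta_1,\dots,\theta_M\}$ with prior masses $\mu_k>0$, and the states are Markov with $\epsilon=\mathbb P(T_1=1)$ and $\epsilon_j=\mathbb P(T_{i+1}=1\mid T_i=j)$. Then C1–C3 hold if $\epsilon,\epsilon_0,\epsilon_1\in(0,1)$, each $F_{\theta_k}\neq F_0$, and the log-likelihood ratios have finite second moments under all $M+1$ distributions.

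For a nonparametric example, let $F_0$ be uniform on $[0,1]$. Then C2–C4 hold for any prior on the continuous densities with values in $[1/2,2]$ whose Kolmogorov distance from $F_0$ is at least $\delta$.

### 2.2. Sampling Model

At time $t$ the sample $Y_t$ is taken from sequence $s_t$, with $s_1=1$. The searcher then stops and declares $s_t$ abnormal, stays ($s_{t+1}=s_t$), or switches ($s_{t+1}=s_t+1$). A strategy $\Phi=(\psi,\tau)$ consists of a switching rule $\psi$, defined at all times, and a stopping time $\tau$. Both may be randomized.

Let $\mathcal F_t$ be the searcher's information, and let $\pi_t=\mathbb P(T_{s_t}=1\mid\mathcal F_t)$. Let $r_t$ be the $\mu$-density of the measure $\mathbb P(\theta\in\cdot\,,T_{s_t}=1\mid\mathcal F_t)/(1-\pi_t)$. The posterior odds are

$$O_t=\int r_t\,d\mu=\frac{\pi_t}{1-\pi_t}.$$

Given the indices and the samples, $r_t$ does not depend on the strategy. Staying multiplies $r_t(\vartheta)$ by $e^{\ell_\vartheta(Y_{t+1})}$.

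Let $\sigma_t$ be the number of samples taken before sequence $s_t$ was entered, and let $\sigma_\infty=\lim_t\sigma_t$. A rule $\psi$ is called *settling* if, when it is run forever, $\mathbb E\sigma_\infty<\infty$ and its last sequence is almost surely abnormal.

### 2.3. Problem Formulation

The figures of merit are $\mathsf P_{\mathsf e}(\Phi)=\mathbb P(T_{s_\tau}=0)$ and $\mathsf{AD}(\Phi)=\mathbb E\tau$. We consider the Bayesian cost of [1] and its constrained form,

$$\mathsf R_c(\Phi)=\mathsf P_{\mathsf e}(\Phi)+c\,\mathsf{AD}(\Phi),\qquad \mathsf{AD}^*(\alpha)=\inf\{\mathsf{AD}(\Phi):\mathsf P_{\mathsf e}(\Phi)\le\alpha\}.$$

The model is fixed, and $c$ or $\alpha$ tends to zero.

## 3. QUICKEST SEARCH ALGORITHM

The benchmark is a mixture test on one abnormal sequence. Given $\theta$, let $\xi_1,\xi_2,\dots$ be i.i.d. with cdf $F_\theta$, and define

$$S_n(\vartheta)=\sum_{j\le n}\ell_\vartheta(\xi_j),\qquad Z_n=\log\int e^{S_n(\vartheta)}\mu(d\vartheta),\qquad N(b)=\inf\{n:Z_n\ge b\}.\tag{1}$$

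Let $\chi_\theta$ have the limiting law of the overshoot of the random walk $S_n(\theta)$ over a high level. Set

$$\kappa_\theta=\mathbb E[\chi_\theta\mid\theta],\qquad\zeta_\theta=\mathbb E[e^{-\chi_\theta}\mid\theta],\qquad L_\theta=D_\theta\zeta_\theta,\qquad\beta=\mathbb E[1/D_\theta].$$

The stopping rule compares the odds with a posterior estimate of Lorden's threshold:

$$\tau_c=\inf\{t:O_t\ge\hat L_t/c\},\qquad\hat L_t=\frac1{O_t}\int L_\vartheta\,r_t(\vartheta)\,\mu(d\vartheta).\tag{2}$$

A switching rule is judged by how far its evidence lags behind the elapsed time:

$$w_t(\psi)=t-\mathbb E\left[\frac{\log r_t(\theta)}{D_\theta}\right],\qquad W_m=\min_\psi w_m(\psi).\tag{3}$$

Finding $W_m$ is an $m$-step dynamic program with two actions, and it does not involve $c$. Let $\psi^m$ follow an optimal rule of this program for the first $m$ samples, and afterwards switch exactly when $O_t<q/2$.

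**Lemma 1.** *Under C1–C4:*

*(a) For every settling rule, $w(\psi)=\lim_tw_t(\psi)$ exists and is finite.*

*(b) $W=\lim_mW_m$ exists and is finite. Each $\psi^m$ is settling, and $W\le w(\psi^m)\le W_m+C/m$ for a constant $C$.*

*(c) Some settling, possibly randomized, rule $\psi^*$ satisfies $w(\psi^*)=W$.*

The first theorem gives the best performance available with a given switching rule. Define

$$\mathsf G(c)=\mathbb E\,N(|\log c|)+\mathbb E\left[\frac{1+\log L_\theta}{D_\theta}\right].$$

**Theorem 1.** *Under C1–C4, for every settling rule $\psi$, as $c\to0$,*

$$\inf_\tau\frac{\mathsf R_c(\psi,\tau)}c=\mathsf G(c)+w(\psi)+o(1).$$

*The stopping time $\tau_c$ attains this value, and $\mathsf P_{\mathsf e}(\psi,\tau_c)=\beta c\,(1+o(1))$.*

The main result concerns all strategies, including those whose switching rule varies with $c$ or is not settling.

**Theorem 2.** *Under C1–C4, as $c\to0$ and $\alpha\to0$,*

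$$\inf_\Phi\frac{\mathsf R_c(\Phi)}c=\mathsf G(c)+W+o(1),\tag{4}$$

$$\mathsf{AD}^*(\alpha)=\mathbb E\,N(|\log\alpha|)+\mathbb E\left[\frac{\log(\beta L_\theta)}{D_\theta}\right]+W+o(1).\tag{5}$$

*The strategy $(\psi^*,\tau_c)$ attains (4). It also attains (5) for a suitable $c=(1+o(1))\,\alpha/\beta$.*

Thus the dependence among the sequences enters only through the constant $W$. The rule $\psi^*$ is obtained by compactness. The explicit strategy $(\psi^m,\tau_c)$ has limiting excess $w(\psi^m)-W$, which tends to zero with $m$. It is therefore also third-order optimal when $m$ grows slowly enough with $1/c$.

The next two results evaluate (5).

**Corollary 1.** *Assume C1–C4 with $\Theta=\{\theta_1,\dots,\theta_M\}$, and abbreviate the subscript $\theta_k$ to $k$. Then*

$$\mathsf{AD}^*(\alpha)=\sum_{k=1}^M\frac{\mu_k}{D_k}\left(|\log\alpha|+\log\frac{\beta L_k}{\mu_k}+\kappa_k\right)+W+o(1).$$

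*Every strategy with $\mathsf P_{\mathsf e}\le\alpha$ has $\mathbb E[\tau\mid\theta=\theta_k]\ge|\log\alpha|/D_k-O(1)$. The strategy of Theorem 2 has $\mathbb E[\tau\mid\theta=\theta_k]=|\log\alpha|/D_k+O(1)$ for all $k$ simultaneously.*

**Corollary 2.** *Assume C1 and C4. Let $\ell_\theta(y)=\theta\cdot\phi(y)-\Lambda(\theta)$ be an exponential family in $\mathbb R^d$ with $I=\nabla^2\Lambda$ positive definite. Suppose that $\Theta$ is a finite union of compact convex sets with nonempty interiors, that $0\notin\Theta$, and that $\Theta\cup\{0\}$ is interior to the natural parameter space. If $\mu$ has a continuous positive density $p$ on $\Theta$, then*

$$\mathsf{AD}^*(\alpha)=\mathbb E\left[\frac1{D_\theta}\left(|\log\alpha|+\frac d2\log\frac{|\log\alpha|}{2\pi eD_\theta}+\log\frac{\beta L_\theta\sqrt{\det I(\theta)}}{p(\theta)}+\kappa_\theta\right)\right]+W+o(1).$$

Finally, consider the switching rule $\psi^\circ$ of [1], which discards a sequence when $\pi_t<\epsilon_0/(1-\epsilon_1+\epsilon_0)$.

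**Proposition 1.** *Let $M=1$, with a bounded non-arithmetic log-likelihood ratio and $D'\triangleq D(f_0\|f_{\theta_1})>D\triangleq D_{\theta_1}$. Let $\epsilon=1/2$, $\epsilon_0=1-q$ and $\epsilon_1=q$. For all small $q$, the rule $\psi^\circ$ is settling and*

$$w(\psi^\circ)-W\ge\left(\frac1D-\frac1{D'}\right)\log\frac1q-C,$$

*where $C$ does not depend on $q$.*

An example is $f_0(y)=1$ and $f_{\theta_1}(y)=y+1/2$ on $[0,1]$. By Theorem 1, no stopping rule can remove this loss. When the states nearly alternate, it is faster to certify a normal sequence and then move on to its neighbor.

## 4. PROOFS

Below, $C$ is a positive constant that depends only on the model and may change from line to line. A family of random variables is *light* if it satisfies $\mathbb P(\,\cdot>x)\le Ce^{-x/C}$ for $x>0$. In particular, $\mathbb Ee^\Xi\le C$ makes $\Xi$ light.

The subscript $\theta$ is often dropped. Let $\bar H$ bound the mean of $H$ under $F_0$ and all $F_\theta$. By Pinsker's inequality and C3, $2\delta^2\le D\le\bar H$.

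### 4.1. Coupling

Let $\xi'_1,\xi'_2,\dots$ be i.i.d. with cdf $F_0$, independent of everything else. Serve each request for a sample with the next unused $\xi_j$ if the sequence is abnormal, and with the next unused $\xi'_j$ otherwise. This does not change the law of the search.

Let $K_t$ be the number of $\xi$'s used by time $t$. Let $\mathcal G_n$ be generated by $\xi_1,\dots,\xi_n$, all the states, all the $\xi'_j$, and the randomization. Then $K_\tau$ is a $\mathcal G$-stopping time, and the history up to $\tau$ is $\mathcal G_{K_\tau}$-measurable. The posterior of $\theta$ given $\mathcal G_n$ is $\mu_n(d\vartheta)=e^{S_n(\vartheta)-Z_n}\mu(d\vartheta)$. Define

$$g_t(\vartheta)=r_t(\vartheta)e^{-S_{K_t}(\vartheta)},\qquad A_t=t-K_t-\frac{\log g_t(\theta)}D.$$

Neither quantity changes when one more sample is taken from the same abnormal sequence. The definitions and Wald's identity give

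$$O_t=e^{Z_{K_t}}\int g_t\,d\mu_{K_t},\qquad w_t(\psi)=\mathbb EA_t.\tag{6}$$

Under every parameter and configuration of states, the log-likelihood of $Y_1,\dots,Y_t$ relative to $F_0$ has absolute value at most $\sum_{u\le t}H(Y_u)$. Bayes' rule and C1 then give

$$\sup_\vartheta|\log g_t(\vartheta)|\le B_t\triangleq\log\frac1q+3\sum_{n\le t}\big(H(\xi_n)+H(\xi_n')\big).\tag{7}$$

Because the $F_\theta$ are distinct, $\theta$ is almost surely a measurable function of $(\xi_n)$. Martingale convergence, as in Doob's consistency theorem [14], shows that every $\mathcal G_j$-measurable random function $g$ with bounded realizations satisfies

$$\int g\,d\mu_n\to g(\theta)\quad\text{almost surely}.\tag{8}$$

We also use an elementary *truncation argument*. Fix $\eta\in(0,1)$ and $m_0$, and let $\sigma\geq 0$ be integer-valued with $\mathbb E\sigma\le C$. Since $\sum1/m$ diverges, there is an $m\in[m_0,m_1]$ with $m\,\mathbb P(\sigma\ge m)\le\eta$, where $m_1$ depends only on $\eta$, $m_0$ and $C$. Given $\theta$, the mean and variance of $B_m$ are at most $Cm$. By Cauchy–Schwarz, every event $E$ and light $\Xi\ge0$ therefore satisfy

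$$m\,\mathbb P(E)\le2\eta\quad\Longrightarrow\quad\mathbb E[m+B_m+\Xi;E]\le C\sqrt\eta.\tag{9}$$

**Lemma 2.** *For a finite stopping time $\tau$ of the search and an $\mathcal F_\tau$-measurable $f\ge0$, with $\sigma=\sigma_\tau$,*

$$\mathbb E\big[f\,e^{Z_{K_\sigma}-Z_{K_\tau}}\big]\le q^{-1}\,\mathbb E[f;T_{s_\tau}=0].$$

*Proof.* On $\{T_{s_\tau}=0\}$ the exponent is zero. For the other part, fix $i$ and $j$, and restrict to $\{s_\tau=i,\sigma=j\}$. Condition on $\mathcal F_j$ and $T_1,\dots,T_{i-1}$. Then $\theta$ has law $\mu_{K_j}$ and is independent of $T_i$, whose odds are at most $(1-q)/q$.

On $\{T_i=1\}$, the variable $e^{Z_{K_\tau}-Z_{K_j}}$ is the likelihood ratio of $T_i=1$ to $T_i=0$ for the samples from sequence $i$. Changing measure and summing over $i$ and $j$ bounds this part by $\frac{1-q}q\,\mathbb E[f;T_{s_\tau}=0]$. ∎

### 4.2. Growth and Renewal Estimates

**Lemma 3.** *Let $\lambda=\delta^2/4$, and let $Z^\nu$ be (1) with a prior $\nu$ in place of $\mu$. Uniformly in $\nu$, the variable $\sup_n(\lambda n-Z_n^\nu)$ is light when $\theta\sim\nu$, and $\sup_n(\lambda n+Z_n^\nu)$ is light when the samples come from $F_0$.*

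*Proof.* Test whether the empirical cdf is farther than $\delta/2$ from $F_0$. By the Dvoretzky–Kiefer–Wolfowitz inequality [15], both error probabilities are at most $2e^{-n\delta^2/2}$. Applying Cauchy–Schwarz on each decision region bounds the Hellinger affinity between the mixture and $F_0^n$ by $3e^{-\lambda n}$.

This affinity equals $\mathbb Ee^{-Z_n^\nu/2}$ under the mixture and $\mathbb Ee^{Z_n^\nu/2}$ under $F_0$. Markov's inequality and a union bound over $n$ finish the proof. ∎

Applying Lemma 3 to the posterior at a finite $\mathcal G$-stopping time $K$ gives

$$Z_{K+j}\ge Z_K+\lambda j-U_K\quad\text{for all }j\ge0,\qquad U_K\ge0\text{ light}.\tag{10}$$

Hence $Z$ spends expected time at most $C$ in any unit interval. Since $|Z_{n+1}-Z_n|\le H(\xi_{n+1})$, it follows that

$$\mathbb P(Z_{N(b)}-b>x)\le C\sum_{j\ge0}Q(j+x).$$

By C3, *the overshoots $Z_{N(b)}-b$, $b>0$, are uniformly integrable.*

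For fixed $\theta$, write $S_n=S_n(\theta)$ and define

$$u(y)=\mathbb E\inf\{n\ge0:S_n\ge y\},\qquad v(y)=\inf_K\mathbb E\big[K+e^{y-S_K}\big],$$

where $K$ ranges over stopping times. We use two standard facts about a non-arithmetic walk with positive drift and finite variance. Its overshoot converges in law, with convergence of means, to a variable with a continuous distribution [10], [16]. Its mean overshoot over any nonnegative level is at most $\mathbb E[\ell^2]/D$ [17].

Thus $1/C\le L\le C$. With Wald's identity and Jensen's inequality, we also obtain

$$|u(y)-y^+/D|\le C,\qquad|v(y)-y^+/D|\le C.\tag{11}$$

The function $v$ is nondecreasing, and $v(y+\eta)\le e^\eta v(y)$ for $\eta\ge0$. It satisfies the Bellman equation $v(y)=\min\{e^y,1+\mathbb Ev(y-S_1)\}$. Hence $n+v(y-S_n)$ is a submartingale, and it is a martingale until $y-S_n$ enters the stopping set.

That set consists of the $y$ with $e^y(1-\mathbb Ee^{-S_K})\le\mathbb EK$ for all $K$, so it is a half-line. A threshold rule is therefore optimal. The rule that stops when $y-S_n\le y_0$ costs $(y-y_0+\kappa)/D+\zeta e^{y_0}+o(1)$ as $y\to\infty$, and this is least at $e^{y_0}=1/L$. As in [6], we conclude that

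$$u(y)=\frac{y+\kappa}D+o(1),\qquad v(y)=\frac{y+\kappa+1+\log L}D+o(1).\tag{12}$$

### 4.3. One Abnormal Sequence

**Lemma 4.** *For each $b$, let $(h_n)$ be $\mathcal G$-adapted with limit $h$. Suppose that $|h_n|\le B$ and $\sup_{n\ge j}|h_n-h|\le e_j$, where $B$ and $e_j$ do not depend on $b$, $\mathbb EB<\infty$, and $e_j\to0$ almost surely. Put $y_n=b+h_n-Z_n$ and $N^h=\inf\{n:y_n\le0\}$. As $b\to\infty$:*

*(a) $\mathbb EN^h=\mathbb EN(b)+\mathbb E[h/D]+o(1)$. Also, $\mathbb E[\gamma(\theta)\varphi(-y_{N^h})]\to\mathbb E[\gamma(\theta)\varphi(\chi_\theta)]$ for bounded measurable $\gamma$ and bounded Lipschitz $\varphi$.*

*(b) Uniformly over $\mathcal G$-stopping times $K$,*

$$\mathbb E[K+e^{y_K}]\ge\mathbb EN(b)+\mathbb E[(h+1+\log L)/D]-o(1).$$

*Proof.* Fix $a>0$ and $\eta\in(0,1)$. Limits are taken in the order $b\to\infty$, $a\to\infty$, $\eta\to0$.

*Step 1: local approximation.* Let $\rho=N(b-a)$ and $z=b-Z_\rho\le a$, so that $y_\rho=z+h_\rho$. Then $\rho\to\infty$ as $b\to\infty$, so $\mathbb E|h_\rho-h|\to0$. By the overshoot bound, $z\to\infty$ in probability as $a\to\infty$, uniformly in $b>a$.

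Given $\theta$ and $\mathcal G_\rho$, the process $S'_j=S_{\rho+j}(\theta)-S_\rho(\theta)$ is a fresh copy of the walk. Let $n'(y)$ be its passage time over $y$. The variable $U'=\sup_j(\lambda j-S'_j)$ is light by Lemma 3.

Let $p_n(x)=\mathbb E[f_\theta(x)\mid\mathcal G_n]$. Martingale convergence for each $x$, followed by dominated convergence in $x$, gives $\mathbb E\int|p_{\rho+j}-f_\theta|\to0$ for fixed $j$. Hence $(p_{\rho+j}/f_\theta)(\xi_{\rho+j+1})\to1$ in probability. Since $Z_{n+1}-Z_n=\log(p_n/f_0)(\xi_{n+1})$, we obtain for every fixed $j_0$

$$\max_{j\le j_0}|y_{\rho+j}-(y_\rho-S'_j)|\to0\quad\text{in probability as }b\to\infty.\tag{13}$$

*Step 2: part (a).* Let $N'=\inf\{n\ge\rho:y_n\le0\}$. It differs from $N^h$ only if $B>a$, and then by at most $1+(2B+U_{N^h})/\lambda$, by (10). So $N'$ may replace $N^h$ in the iterated limit.

For fixed $a$, the variables $N'-\rho$ and $n'(y_\rho\pm\eta)$ are at most $C(1+a+B+U_\rho+U')$, and are thus uniformly integrable. By (13), with probability tending to one,

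$$n'(y_\rho-\eta)\le N'-\rho\le n'(y_\rho+\eta).$$

Therefore

$$\mathbb Eu(y_\rho-\eta)-o(1)\le\mathbb E[N'-\rho]\le\mathbb Eu(y_\rho+\eta)+o(1).\tag{14}$$

The same holds for $N(b)-\rho$, with $z$ in place of $y_\rho$. By (11) and (12), the differences

$$u(z+h_\rho\pm\eta)-u(z\mp\eta)-(h_\rho\pm2\eta)/D$$

are bounded by $C(1+B)$ and vanish in probability as $a\to\infty$. This proves the first claim.

The times $n'(y_\rho\pm\eta)$ coincide unless the overshoot of $S'$ over $y_\rho-\eta$ is below $2\eta$. The limiting probability of that event is at most $\mathbb P(\chi_\theta\le2\eta)$, which vanishes with $\eta$. When they coincide, (13) shows that $-y_{N'}$ is asymptotically the overshoot of $S'$ over $y_\rho$. This proves the second claim.

*Step 3: part (b).* Assume $\mathbb EK<\infty$. Let $\bar\rho=N(b+a)$ and $K^*=(K\vee\rho)\wedge\bar\rho$. We show that

$$K+e^{y_K}\ge K^*+v(y_{K^*})-\Delta,\tag{15}$$

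where $\mathbb E\Delta\to0$ as $a\to\infty$, uniformly in $b$ and $K$. There are three cases.

- If $\rho\le K\le\bar\rho$, take $\Delta=0$, since $v(y)\le e^y$.
- If $K>\bar\rho$, then $y_{K^*}\le B-a$. Take $\Delta=v(B-a)\le\min\{e^{B-a},C(1+B)\}$.
- If $K<\rho$, put $x=b-Z_K>a$ and $\Xi=1+B+U_K$. By (10) and (11), $\rho+v(y_\rho)-K-e^{y_K}\le C(\Xi+x)-e^{x-B}$. The right side is always at most $C'\Xi$, and it is nonpositive once $x\ge C'\Xi$, for a suitable constant $C'$. Take $\Delta=C'\Xi\,\mathbb 1\{C'\Xi>a\}$.

Now $J=K^*-\rho$ is a stopping time for the filtration $\mathcal G_{\rho+j}\vee\sigma(\theta)$, and $J\le1+(2a+U_\rho)/\lambda$. By (13), $v(y_{K^*})-v(y_\rho-S'_J)\to0$ in probability. Both terms are at most $C(1+a+B+U_\rho+U')$, so the convergence also holds in mean. The submartingale property gives $\mathbb E[J+v(y_\rho-S'_J)]\ge\mathbb Ev(y_\rho)$. Combining this with (14) for $N(b)$ and with (15),

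$$\mathbb E[K+e^{y_K}]-\mathbb EN(b)\ge\mathbb E[v(z+h_\rho)-u(z+\eta)]-\mathbb E\Delta-o(1).$$

The integrand is bounded by $C(1+B)$ in absolute value. By (12), it differs from $(h_\rho+1+\log L-\eta)/D$ by a quantity that vanishes in probability as $a\to\infty$. ∎

### 4.4. Proof of Lemma 1

*Part (a).* The variable $B_{\sigma_\infty+1}$ is integrable. Indeed, it is at most $C(1+\sigma_\infty)$ plus three times the maximum of the walk with increments $H(\xi_n)+H(\xi'_n)-2\bar H-1$. Given $\theta$, that maximum has mean at most $\mathrm{variance}/(2|\mathrm{drift}|)\le C$ by Kingman's bound [18].

For $t>\sigma_\infty$, both $g_t$ and $A_t$ are constant; denote their values by $g_\infty$ and $A_\infty$. By (7), $|A_t|\le\sigma_\infty+CB_{\sigma_\infty+1}$ for all $t$. Hence $w(\psi)=\mathbb EA_\infty$.

*A lower bound on $A_t$.* For any rule, put

$$\Xi_1=\log\frac{g_t(\theta)}{\int g_t\,d\mu_{K_t}},\qquad\Xi_2=\log O_t+Z_{K_{\sigma_t}}-Z_{K_t}.$$

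Conditioning on $\mathcal G_{K_t}$ gives $\mathbb Ee^{\Xi_1}=1$, and Lemma 2 with $f=O_t$ gives $\mathbb Ee^{\Xi_2}\le1/q$. By (6),

$$-\log g_t(\theta)=Z_{K_t}-\log O_t-\Xi_1=Z_{K_{\sigma_t}}-\Xi_1-\Xi_2.$$

Now use $Z_n\ge\lambda n-U_0$, the bound $\sigma_t\le K_{\sigma_t}+t-K_t$, and the bounds on $D$. They yield

$$A_t\ge C^{-1}\max\{\sigma_t,\ t-K_t,\ \lambda t-\log O_t\}-\Xi,\tag{16}$$

with $\Xi\ge0$ light, uniformly in $t$ and in the rule. In particular, $W_m\ge-C$.

*Part (b).* Consider $\psi^m$ from time $m$ onward. If the current odds are $O$ and the sequence is abnormal, the reciprocal of the odds is a nonnegative martingale while we stay. The sequence is therefore discarded with probability at most $q/(2O)$.

By Lemma 3, a normal sequence is discarded after at most $C(1+\log^+O)$ expected samples. The expected number of samples spent on an abnormal sequence that is later discarded is at most $C$.

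Each new sequence is entered with odds in $[q,1/q]$, so with probability at least $q/2$ it is abnormal and never discarded. Thus $\psi^m$ is settling. Also, given $\mathcal F_m$, sequence $s_m$ is discarded with probability at most $2/(1+O_m)$. The expected number of further switches and normal samples is consequently at most

$$C\,\frac{1+\log^+O_m}{1+O_m}.$$

Let $\bar p_t$ be the $\mu$-density of $\theta$ given $\mathcal F_t$. Before a switch, $r_t\le(1+O_t)\bar p_t\le2\bar p_t$. By C1, the corresponding density for the next sequence is at least $q\bar p_t$. So a switch increases $A_t$ by at most $C$. A normal sample $Y$ increases it by at most $C(1+H(Y))$. For $t\ge m$ we therefore have

$$W_t\le w_t(\psi^m)\le W_m+C\,\mathbb E\frac{1+\log^+O_m}{1+O_m}.$$

Taking $m=1$ shows that $W_t\le C$. Then (16) gives $\mathbb P(\log O_m\le\lambda m/2)\le C/m$ under $\psi^m$, so the last expectation is at most $C/m$. Hence $\limsup_tW_t\le W_m+C/m$ for every $m$, and (b) follows.

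*Part (c).* A randomized rule is determined by the probabilities with which it produces each pattern $(s_1,\dots,s_t)$ from each list of sample values $(y_1,\dots,y_{t-1})$. These are $[0,1]$-valued functions, constrained only by linear consistency relations between consecutive $t$.

By weak-* compactness in $L^\infty(F_0^{t-1})$ and diagonalization, a subsequence of $(\psi^m)$ converges to a rule $\psi^*$. The means of $A_t$, $\sigma_t$ and $K_t$ converge along it, since each integrates these functions against a fixed integrable kernel.

By (16) and part (b), $\mathbb E\sigma_t$ and $\mathbb E[t-K_t]$ are at most $C$ under $\psi^m$ for $t\ge m$, and hence for all $t$ by monotonicity. These bounds pass to $\psi^*$, which is therefore settling.

Fix $\eta$ and $j_0$. By the truncation argument, along a further subsequence there is a single $j\ge j_0$ with $j\,\mathbb P(\sigma_\infty\ge j)\le\eta$ under every $\psi^m$. On $\{\sigma_\infty<j\}$ we have $A_j=A_\infty$, and $-A_\infty$ is light by (16). So (7) and (9) give $w_j(\psi^m)\le w(\psi^m)+C\sqrt\eta$. It follows that $w_j(\psi^*)\le W+C\sqrt\eta$.

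Letting $j_0\to\infty$ and $\eta\to0$ gives $w(\psi^*)\le W$. The reverse inequality holds because $w_t\ge W_t$. ∎

### 4.5. Proofs of Theorems 1 and 2

Let $b=|\log c|$. Conditioning on $\mathcal F_\tau$ gives

$$\mathsf P_{\mathsf e}=\mathbb E[1/O_\tau;\,T_{s_\tau}=1].\tag{17}$$

*Achievability.* Run a settling rule $\psi$ forever, and let $t(n)$ be the time at which $\xi_n$ is used. Set $h_0=0$ and

$$h_n=Z_n-\log O_{t(n)}+\log\hat L_{t(n)}.$$

By (6) and (7), $|h_n|\le C+B_{\sigma_\infty+1}$, which is integrable. Applying (8) on each event $\{\sigma_\infty=j\}$ shows that $\hat L_{t(n)}\to L$ and $h_n\to\log L-\log g_\infty(\theta)$. So Lemma 4 applies.

We have $\tau_c\le t(N^h)$, with equality when $T_{s_{\tau_c}}=1$. Moreover, $t(N^h)\le N^h+\lim_t(t-K_t)$. Lemma 4(a) gives

$$\mathbb E\tau_c\le\mathbb EN(b)+\mathbb E[(\log L)/D]+w(\psi)+o(1).\tag{18}$$

By (17), $\mathsf P_{\mathsf e}\le Cc$. Then (17) and Lemma 4(a) give

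$$\mathsf P_{\mathsf e}/c=\mathbb E\big[e^{y_{N^h}}/\hat L_{t(N^h)}\big]+o(1)\to\mathbb E[\zeta/L]=\beta.\tag{19}$$

Hence $\mathsf R_c(\psi,\tau_c)/c\le\mathsf G(c)+w(\psi)+o(1)$.

*Converse.* We prove that, for any class $\Psi$ of switching rules,

$$\liminf_{c\to0}\Big[\inf_{\psi\in\Psi,\,\tau}\frac{\mathsf R_c(\psi,\tau)}c-\mathsf G(c)\Big]\ge\liminf_{m\to\infty}\inf_{\psi\in\Psi}w_m(\psi).\tag{20}$$

It suffices to consider a sequence $c\to0$ and strategies with $\mathsf R_c/c\le\mathbb EN(b)+C_1$. Constants may now depend on $C_1$. Write $K=K_\tau$, $\sigma=\sigma_\tau$, $N=N(b)$ and $x=Z_K-b$.

*Step 1: the last switch occurs early.* By (10), $\mathbb E(N-K)^+\le C(1+\mathbb Ex^-)$. Also,

$$x^+\le Z_N-b+\sum_{N<n\le K}H(\xi_n),$$

so $\mathbb Ex^+\le C+\bar H\,\mathbb E(K-N)^+$. Put $\omega=Z_{K_\sigma}-x$. Lemma 2 with $f=1$ gives $\mathsf P_{\mathsf e}/c\ge q\,\mathbb Ee^\omega$. Together these inequalities give

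$$C_1\ge\mathbb E[\tau-K]+\frac{\mathsf P_{\mathsf e}}{2c}+\mathbb E\Big[\frac{x^+}{\bar H}-Cx^-+\frac q2e^\omega\Big]-C.$$

From $Z_{K_\sigma}\ge\lambda K_\sigma-U_0$ we get $x^+\ge\lambda K_\sigma-U_0-\omega^+$ and $x^-\le U_0+\omega^+$. Since $\frac q2e^\omega-C\omega^+$ is bounded below,

$$\mathbb E[\tau-K]+\mathbb EK_\sigma+\mathsf P_{\mathsf e}/c\le C.$$

It follows that $\mathbb E\sigma\le C$ and $\mathbb Ee^\omega\le C$. In particular, $x^-$ is light.

*Step 2: reduction to one sequence.* Fix $\eta$ and $m_0$. By the truncation argument, after passing to a subsequence there is a single $m\ge m_0$ with $m\,\mathbb P(\sigma\ge m)\le\eta$. Let

$$\Omega=\{\sigma<m\le K,\ T_{s_\tau}=1\}\in\mathcal G_K.$$

On $\{K<m\}$ we have $x^-\ge b-\sum_{n\le m}H(\xi_n)$, so $\mathbb P(K<m)\to0$. Since also $\mathsf P_{\mathsf e}\to0$, eventually $m\,\mathbb P(\Omega^c)\le2\eta$.

Set $h_n=0$ for $n<m$, and $h_n=-\log\int g_m\,d\mu_n$ for $n\ge m$. Then $|h_n|\le B_m$, and $h_n\to-\log g_m(\theta)$ by (8). This convergence is uniform over strategies, because $g_m$ is always one of $2^{m-1}$ fixed $\mathcal G_m$-measurable random functions, one for each pattern $(s_1,\dots,s_m)$. So Lemma 4 applies.

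On $\Omega$ we have $g_\tau=g_m$. Hence $1/(cO_\tau)=e^{y_K}$ by (6), and $\tau-K=m-K_m$. Define the stopping time $K'$ to be $K$ on $\Omega$, and $\inf\{n\ge K:y_n\le0\}$ on $\Omega^c$. On $\Omega^c$, (10) gives

$$K'+e^{y_{K'}}\le K+C(1+x^-+B_m+U_K).$$

Using (17), then (9), then Lemma 4(b) and (6), we obtain

$$\begin{aligned}\mathsf R_c/c&\ge\mathbb E[m-K_m;\Omega]+\mathbb EK+\mathbb E[e^{y_K};\Omega]\\&\ge\mathbb E[m-K_m]+\mathbb E[K'+e^{y_{K'}}]-C\sqrt\eta\\&\ge\mathsf G(c)+w_m(\psi)-C\sqrt\eta-o(1).\end{aligned}$$

Letting $m_0\to\infty$ and $\eta\to0$ proves (20).

Taking $\Psi=\{\psi\}$ completes the proof of Theorem 1. Taking all rules, and applying achievability to $\psi^*$, proves (4).

*The constrained problem.* Lemma 4(a) with constant $h$ gives $\mathbb EN(b+h)-\mathbb EN(b)\to\beta h$. If $\mathsf P_{\mathsf e}\le\alpha$ and $c=\alpha/\beta$, then $\mathsf{AD}\ge\mathsf R_c/c-\beta$. So (4) yields the lower bound in (5).

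Conversely, take $(\psi^*,\tau_c)$ with $c=\alpha/((1+\eta)\beta)$. By (19) it meets the constraint for small $\alpha$. By (18), its delay exceeds the right side of (5) by at most $\beta\log(1+\eta)+o(1)$. Letting $\eta\to0$ slowly completes the proof. ∎

### 4.6. Proofs of the Corollaries

Let $N=N(b)$ and $\iota_n=S_n(\theta)-Z_n$. Wald's identity, Lemma 4(a) and the uniform integrability of the overshoot give

$$\mathbb EN=\mathbb E[(b+\kappa+\iota_N)/D]+o(1).\tag{21}$$

*Corollary 1.* On $\{\theta=\theta_k\}$ we have $\iota_n\le\log(1/\mu_k)$, and $\iota_n\to\log(1/\mu_k)$ by (8). Also $\mathbb Ee^{-\iota_N}=1$, so $\iota_N$ is uniformly integrable. Substituting (21) into (5) gives the expansion.

A strategy with $\mathsf P_{\mathsf e}\le\alpha$ errs with probability at most $\alpha/\mu_k$ given $\theta=\theta_k$. The expansion for the one-point prior at $\theta_k$ therefore gives the conditional lower bound. For the strategy of Theorem 2, the $\mu$-average of the conditional delays is within $O(1)$ of the average of these lower bounds. Hence each delay is within $O(1)$ of its own bound. ∎

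*Corollary 2.* Compactness gives C2, and C3 holds with $H=C(1+|\phi|)$. The remaining calculation is Laplace's method, as in [8] and [19]. Let $V_n=n^{-1/2}\sum_{j\le n}(\phi(\xi_j)-\nabla\Lambda(\theta))$. Then

$$n^{d/2}e^{-\iota_n}=\int p(\theta+x/\sqrt n)\,e^{x\cdot V_n-\Lambda_n(x)}\,dx,$$

where $p=0$ outside $\Theta$ and

$$\Lambda_n(x)=n[\Lambda(\theta+x/\sqrt n)-\Lambda(\theta)]-\sqrt n\,x\cdot\nabla\Lambda(\theta).$$

On the domain of integration, $|x|^2/C\le\Lambda_n(x)\le C|x|^2$. By convexity, this domain meets the unit ball in volume at least $1/C$. Hence

$$|\iota_n-\tfrac d2\log n|\le C(1+|V_n|^2).\tag{22}$$

In particular, $Z_n/n\to D$ and $N/b\to1/D$ almost surely. Given $\theta$, Anscombe's theorem [16] shows that $V_N$ converges in law to $\mathcal N(0,I(\theta))$. Almost every $\theta$ is interior to $\Theta$, and there dominated convergence in the integral gives

$$\iota_N=\frac d2\log\frac b{2\pi D}+\log\frac{\sqrt{\det I(\theta)}}{p(\theta)}-\frac12V_N^\top I(\theta)^{-1}V_N+o_{\mathbb P}(1).$$

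It remains to prove uniform integrability. Let $E=\{N<b/(2\bar H)\}$. Chebyshev's inequality for $\sum H(\xi_n)$ gives $\mathbb P(E)\le C/b$. Together with $1\le N\le1+(b+U_0)/\lambda$, this shows that $\log(N/b)$ is uniformly integrable.

The fourth-moment inequality for centered stopped walks [16] gives $\mathbb E|\sqrt NV_N|^4\le C\,\mathbb EN^2\le Cb^2$. Thus $\mathbb E[|V_N|^4;E^c]\le C$. By Hölder's inequality,

$$\mathbb E[|V_N|^2;E]\le\Big(\sum_{n<b/(2\bar H)}\mathbb E|V_n|^8\Big)^{1/4}\mathbb P(E)^{3/4}=O(b^{-1/2}).$$

By (22), we may take expectations in the expansion of $\iota_N$. The limiting quadratic form has conditional mean $d$, and (21) and (5) finish the proof. ∎

### 4.7. Proof of Proposition 1

Here constants do not depend on $q$. Let $|\ell|\le\bar\ell$, and take $q<\min\{1/2,e^{-\bar\ell}\}$. The log-odds start at zero, and a switch moves them from $x$ to

$$\bar x=\log\frac{1-q+qe^x}{q+(1-q)e^x}.$$

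The value $\bar x$ has the opposite sign to $x$, and $|\bar x|\le|x|$. If $x\le\log q$, then $\bar x\ge\log(1/(4q))$.

Let $n_0$ be the total number of normal samples. For a settling rule, the definition of $A_t$ and Wald's identity give

$$w(\psi)=\Big(1+\frac{D'}D\Big)\mathbb En_0-\frac1D\,\mathbb E\sum_{\text{switches}}(\bar x-x).\tag{23}$$

The rule $\psi^\circ$ switches when $x<0$. Start it from any $x_0\ge0$. Each sequence is entered with nonnegative log-odds. It is then abnormal and never left with probability at least $\frac12\mathbb P(\inf_nS_n\ge0)>0$. So the expected number of switches is at most $C$, and each jump lies in $[0,2\bar\ell]$.

A sequence entered at $x\ge0$ contributes at most $(x+\bar\ell)/(D'(1+e^x))\le C$ expected normal samples. Lemma 3 bounds the time spent on discarded abnormal sequences. Thus $\psi^\circ$ is settling, and its contribution to (23) lies in $[-C,C]$ for every $x_0\ge0$.

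Now consider a second rule. In a first phase it switches whenever $x>0$, until $x\le\log q$. It then switches once more and follows $\psi^\circ$.

By the mirror image of the preceding argument, the first phase has at most $C$ expected switches and abnormal samples, and its jumps lie in $[-2\bar\ell,0]$. It ends with $x\ge\log q-\bar\ell$. Wald's identity therefore bounds its expected number of normal samples by $(\log(1/q)+C)/D'$. The next jump is at least $2\log(1/q)-\log4$. This rule is settling, and (23) gives

$$W\le\Big(\frac1{D'}+\frac1D-\frac2D\Big)\log\frac1q+C.$$

Since $w(\psi^\circ)\ge-C$, the claim follows. ∎

## 5. CONCLUSION

Under C1–C4, the optimal average delay of linear search over correlated sequences with an uncertain abnormal distribution has been determined up to a vanishing number of samples. It separates into the delay of a single-sequence mixture test, an explicit threshold correction, and a search constant $W$. One switching rule is third-order optimal as the error level vanishes, and finite-horizon dynamic programs approximate its performance. The constant $W$ is characterized as a limit rather than in closed form, and no rate is proved for the $o(1)$ remainder. Arithmetic log-likelihood ratios and candidates that approach the normal distribution are not covered.
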